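\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
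\DeclareMathOperator{\TV}{TV}

\title{\bf A short proof of the phase transition in mean squared error\\ for state-space models with fractional differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider penalized least-squares estimation of a stochastic trend whose fractional difference of order $d>0$ is white noise, observed with short-range-dependent errors. Burman, Ding and Shumway determined the asymptotic mean squared error (MSE) of the estimator and found a phase transition at $d=1/2$. We give a short, self-contained proof of their full theorem, including the refined remainder at $d=1/2$. The smoothing matrix and its Toeplitz approximation both dominate one explicit matrix, so their trace-norm distance can be bounded by comparing three traces. This gives a single MSE formula with an explicit error bound, valid for every order, penalty and sample size. The three regimes follow by evaluating two integrals.
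\end{abstract}

\section{Introduction}

Separating a trend from noise is a routine step in the analysis of economic, climate and medical time series. A standard framework for it is the state-space model
\begin{equation}\label{eq_model}
Y_t=\mu_t+\varepsilon_t,\qquad 1\le t\le n,
\end{equation}
with trend $\{\mu_t\}$ and centered stationary errors $\{\varepsilon_t\}$. The trend may be treated as a smooth deterministic function or as a random process. We take the second view and suppose that its differences $\nabla^d\mu_t=\gamma_t$ of some real order $d>0$ are i.i.d. The trend is then estimated by minimizing
\begin{equation}\label{eq_objective}
\sum_{t=1}^n(Y_t-\mu_t)^2+\nu\sum_{t=m+1}^n(\nabla^d\mu_t)^2,\qquad m:=\lceil d\rceil,
\end{equation}
where $\nu>0$ is a penalty parameter.

Burman, Ding and Shumway \cite[Theorem 3.1]{BDS} obtained the asymptotic mean squared error (MSE) of this estimator for every $d>0$. When the signal-to-noise ratio is of order one and $\nu$ is the ratio of the variances of $\varepsilon_t$ and $\gamma_t$, the MSE has order $n^{-(2d-1)/(2d)}$ for $d>1/2$ and order $\log\log n/\log n$ for $d=1/2$. For $d<1/2$ it has a positive limit.

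The purpose of this paper is to give a simpler proof of that result, restated below as Theorem \ref{thm_main}. Here is an outline. The estimator is $H\bm Y$ for a symmetric matrix $H$, and its risk is determined by $\tr H$, $\tr H^2$ and $\tr(H^2\operatorname{Cov}(\bm\varepsilon))$. The last trace is the difficult one, because it depends on the eigenvectors of $H$ and must be approximated uniformly in $\nu$. Let $T_n(g)$ be the Toeplitz matrix with symbol $g$, and let $h(u)=(1+\nu(2-2\cos u)^d)^{-1}$. We observe that
\begin{equation}\label{eq_idea}
H\succeq T_n(1/h)^{-1}\qquad\text{and}\qquad T_n(h)\succeq T_n(1/h)^{-1}.
\end{equation}
The trace norm of a positive semidefinite matrix equals its trace. So $H$ is close to $T_n(h)$ in trace norm as soon as the three matrices in (\ref{eq_idea}) have nearly equal traces. That is a question about eigenvalues only, and Jensen's inequality answers it. Once $H$ and $H^2$ are replaced by Toeplitz matrices, the risk can be read off.

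We next describe the related literature. Burman and Shumway \cite{BS} treated integer $d$. In that case the penalty matrix is banded and differs from a circulant by a matrix of bounded rank. For fractional $d$ it is not banded, and the only earlier proof that we know is the one in \cite{BDS}. That proof splits the error covariance into a sine-transform part, two Hankel parts and a remainder. It then decomposes the spectral density into monotone pieces and combines comparison theorems of Burman \cite{B06} with an interlacing argument for a product of matrices. We keep the bias-variance identities of \cite{BS,BDS} and their rescaling of the final integrals. The steps just listed are replaced by (\ref{eq_idea}) and one eigenvalue lemma, which we prove in full.

The individual tools are not new. Spectral comparisons for finite fractional difference matrices go back to \cite{B06}, which we know through its use in \cite{BS,BDS}; see \cite{B07} for fractional integral operators. Bounding the eigenvalues of a restricted fractional Laplacian by powers of Dirichlet eigenvalues is familiar from Chen and Song \cite{CS}. For $0<d<1$, Wszo{\l}a \cite[Theorem 1.1]{W} gives sharper bounds on the Toeplitz eigenvalues than the one in our Lemma \ref{lem_eig}. The second inequality in (\ref{eq_idea}) is the classical inequality for the inverse of a compression (see \cite{Choi}), and controlling Szeg\H{o}-type remainders by an off-diagonal block is standard (see \cite{LS}). Our contribution is to combine these ideas, through the common lower bound in (\ref{eq_idea}), into a trace-norm approximation of the smoother that is uniform in $n$ and $\nu$.

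Section \ref{sec_setup} describes the model and the estimator. Section \ref{sec_main} states the theorem and derives it from a finite-sample risk formula. That formula is proved in Appendix \ref{app_prop}, and the trace-norm approximation behind it in Appendix \ref{app_trace}.

\medskip
\noindent{\bf Conventions.} We write $X\succeq X'$ if $X-X'$ is positive semidefinite, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues of a symmetric matrix. Euclidean and operator norms are denoted by $\|\cdot\|$, and the trace norm by $\|\cdot\|_1$. Recall that $|\tr X|\le\|X\|_1$, and that $\|XX'\|_1$ and $\|X'X\|_1$ are at most $\|X\|_1\|X'\|$. For a continuous even real function $g$ on $[-\pi,\pi]$, put
\[
\av{g}=\frac1\pi\int_0^\pi g(u)\,\dd u,\qquad
g_k=\frac1\pi\int_0^\pi g(u)\cos(ku)\,\dd u,\qquad
T_n(g)=(g_{j-k})_{j,k=1}^n .
\]
For $\zb\in\mathbb R^n$ let $\widehat z(u)=\sum_{t=1}^n z_te^{\ii tu}$. Then $\zb^\top T_n(g)\zb=\av{g|\widehat z|^2}$, and so $\|T_n(g)\|\le\|g\|_\infty$. The total variation of $g$ on $[0,\pi]$ is $\TV(g)$. Constants in $\OO(\cdot)$ and $\asymp$ do not depend on $n$ or $\nu$.

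\section{Background, assumptions and setup}\label{sec_setup}

We use the finite-sequence operators of \cite{B06,BDS}. For real $a$, let $\calS_a$ be the $n\times n$ lower triangular matrix with entries
\[
(\calS_a)_{tj}=(-1)^{t-j}\binom{-a}{t-j},\qquad 1\le j\le t\le n.
\]
These are the Taylor coefficients of $(1-w)^{-a}$. Multiplying power series gives $\calS_a\calS_b=\calS_{a+b}$, and $\calS_0=I$. The difference operator $\nabla^d$ is $\calS_{-d}$.

Let $n>m=\lceil d\rceil$, and let $\overline S$ consist of rows $m+1,\dots,n$ of $\calS_{-d}$. (In \cite{BDS} this matrix is called $S^{(r-1)}$, with $r=m+1$.) Bold letters denote the vectors in $\mathbb R^n$ formed by the corresponding sequences. The minimizer of (\ref{eq_objective}) is
\begin{equation}\label{eq_estimator}
\widehat{\bm\mu}=H\bm Y,\qquad H=(I+\nu A)^{-1},\qquad A=\overline S^\top\overline S .
\end{equation}
As in \cite[(2.6)]{BDS}, the trend is
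\begin{equation}\label{eq_trend}
\bm\mu=\sum_{j=0}^{m-1}\beta_{m-1-j}\,\calS_{d-1-j}\bm 1+\calS_d\bm\gamma,
\end{equation}
where $\bm 1=(1,\dots,1)^\top$ and the constants $\beta_j$ encode the initial conditions. The vector $\calS_{-d}\calS_{d-1-j}\bm 1=\calS_{-j}(1,0,\dots,0)^\top$ vanishes beyond coordinate $j+1\le m$. Hence
\begin{equation}\label{eq_innov}
\overline S\bm\mu=(\gamma_{m+1},\dots,\gamma_n)^\top .
\end{equation}

\begin{assumption}\label{assum}
The model (\ref{eq_model}) satisfies the following conditions, with $d$, $\tau$ and $\rho$ not depending on $n$.
\begin{enumerate}
\item The process $\{\varepsilon_t\}$ is centered and stationary. Its autocovariance $\rho$ satisfies $\sigma_\varepsilon^2=\rho(0)>0$ and
\[
\kappa:=\sum_{k\in\mathbb Z}(1+|k|)\,|\rho(k)|<\infty .
\]
\item The trend is given by (\ref{eq_trend}). The $\gamma_t$ are i.i.d., centered and independent of $\{\varepsilon_t\}$. For some $\tau>0$, their variance is
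\begin{equation}\label{eq_sigma}
\sigma_\gamma^2=\frac{\tau^2(2d-1)}{n^{2d-1}-1}\quad(d\ne1/2),\qquad\quad
\sigma_\gamma^2=\frac{\tau^2}{\log n}\quad(d=1/2).
\end{equation}
\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumption 2.1]{BDS}. First, the decay $\rho(k)=\OO(|k|^{-2-\delta})$ required there implies $\kappa<\infty$, which is the condition used in \cite{BS}. Second, because of (\ref{eq_innov}), we do not need the bound imposed there on the first term of (\ref{eq_trend}). Finally, we allow any deterministic $\nu>0$, including the model value $\sigma_\varepsilon^2/\sigma_\gamma^2$.

\section{Asymptotics of the mean squared error}\label{sec_main}

\subsection{Main result}

Write $\MSE=n^{-1}\mathbb E\|\widehat{\bm\mu}-\bm\mu\|^2$. The spectral density $f(u)=\sum_k\rho(k)e^{\ii ku}$ is even and nonnegative, and it is continuously differentiable because $\kappa<\infty$. Set
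\[
s(u)=2-2\cos u=4\sin^2(u/2),\qquad \sfx_j=\pi\,\frac{n+1-j}{n+1}\quad(1\le j\le n).
\]
For $d>1/2$, with $B$ the beta function, let
\[
\sfc_1=\frac{f(0)}{2d\pi}B\Big(\frac1{2d},2-\frac1{2d}\Big),\qquad
\sfc_2=\frac{\tau^2(2d-1)}{2d\pi}B\Big(1-\frac1{2d},1+\frac1{2d}\Big).
\]
For $d=1/2$, let
\[
\mathcal R_n^{\mathrm{ref}}(\nu)=\frac{\tau^2\nu^2}{n\log n}\sum_{j=1}^n\frac{s(\sfx_j)^{1/2}}{(1+\nu s(\sfx_j)^{1/2})^2}
+\frac1n\sum_{j=1}^n\frac{f(\sfx_j)}{(1+\nu s(\sfx_j)^{1/2})^2}.
\]

\begin{theorem}[Burman, Ding and Shumway \cite{BDS}]\label{thm_main}
Let Assumption \ref{assum} hold, let $f(0)>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(1)] For $d>1/2$, $\nu\to\infty$ and $\nu^{1/(2d)}/n\to0$,
\[
\MSE=\big[\sfc_1\nu^{-1/(2d)}+\sfc_2(\nu^{1/(2d)}/n)^{2d-1}\big](1+\oo(1)).
\]
\item[(2)] For $d=1/2$, $\nu\to\infty$ and $\nu/n\to0$,
\begin{equation}\label{eq_refined}
\MSE=\mathcal R_n^{\mathrm{ref}}(\nu)+\OO\Big(\frac1n+\frac{\nu}{n\log n}\Big).
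\end{equation}
Under the further condition $\log n/(\nu\log\nu)\to0$,
\begin{equation}\label{eq_log}
\MSE=\frac{\tau^2}{\pi}\,\frac{\log\nu}{\log n}\,(1+\oo(1)).
\end{equation}
\item[(3)] For $0<d<1/2$ and $\nu\asymp1$,
\[
\MSE=\bigg[\frac{\tau^2(1-2d)\nu^2}{\pi}\int_0^\pi\frac{s(u)^d\,\dd u}{(1+\nu s(u)^d)^2}
+\frac1\pi\int_0^\pi\frac{f(u)\,\dd u}{(1+\nu s(u)^d)^2}\bigg](1+\oo(1)).
\]
\end{enumerate}
\end{theorem}

By (\ref{eq_sigma}), the model value of $\nu$ has order $n^{2d-1}$, $\log n$ and $1$ in the three cases. This gives the rates quoted in the introduction.

\subsection{Bias and variance: proof of Theorem \ref{thm_main}}

Since $\bm\varepsilon$ is centered and independent of $\bm\mu$,
\begin{equation}\label{eq_bv}
\MSE=\frac{\mathbb E\|(I-H)\bm\mu\|^2}{n}+\frac{\mathbb E\|H\bm\varepsilon\|^2}{n}=:\mathcal B+\mathcal V .
\end{equation}
Both terms are described by the function
\[
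h(u)=\frac1{1+\nu s(u)^d},
\]
which takes values in $(0,1]$ and decreases on $[0,\pi]$. The next proposition, proved in Appendix \ref{app_prop}, covers all regimes at once.

\begin{proposition}\label{prop_risk}
Under Assumption \ref{assum}, for all $d>0$, $\nu>0$ and $n>m$,
\[
\big|\mathcal B-\sigma_\gamma^2\nu\av{h-h^2}\big|\le\frac{24m\,\sigma_\gamma^2\nu}{n},\qquad\quad
\big|\mathcal V-\av{h^2f}\big|\le\frac{17m\,\kappa}{n}.
\]
\end{proposition}

We also use the Riemann-sum bound
\begin{equation}\label{eq_riemann}
\Big|\sum_{j=1}^n g(\sfx_j)-n\av{g}\Big|\le\TV(g).
\end{equation}
It holds because the grid point $\pi k/(n+1)$ lies in $[\pi(k-1)/n,\pi k/n]$, and the value of $g$ at that point differs from its mean over the interval by at most its variation there.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Put $b=\nu^{1/(2d)}$. Since $\sin(u/2)\ge u/\pi$ on $[0,\pi]$,
\begin{equation}\label{eq_dom}
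h(w/b)\le\big(1+(2w/\pi)^{2d}\big)^{-1},\qquad 0\le w\le\pi b .
\end{equation}

(1) For $d>1/2$ the right side of (\ref{eq_dom}) is integrable on $[0,\infty)$, and $h(w/b)\to(1+w^{2d})^{-1}$ as $b\to\infty$. Proposition \ref{prop_risk}, the condition $b/n\to0$, and dominated convergence after substituting $u=w/b$ give
\[
b\,\mathcal V\to\frac{f(0)}\pi\int_0^\infty\frac{\dd w}{(1+w^{2d})^2}=\sfc_1,\qquad
\frac{b\,\mathcal B}{\sigma_\gamma^2\nu}\to\frac1\pi\int_0^\infty\frac{w^{2d}\,\dd w}{(1+w^{2d})^2}=\frac{\sfc_2}{\tau^2(2d-1)} .
\]
Both integrals are beta integrals in the variable $w^{2d}$. It remains to note that, by (\ref{eq_sigma}), $\sigma_\gamma^2\nu/b=\tau^2(2d-1)(b/n)^{2d-1}(1+\oo(1))$.

(2) For $d=1/2$,
\[
\mathcal R_n^{\mathrm{ref}}(\nu)=\frac{\sigma_\gamma^2\nu}{n}\sum_{j=1}^n(h-h^2)(\sfx_j)+\frac1n\sum_{j=1}^n(h^2f)(\sfx_j).
\]
As $\TV(h-h^2)\le2$ and $\TV(h^2f)\le\|f\|_\infty+\TV(f)$, Proposition \ref{prop_risk} and (\ref{eq_riemann}) give (\ref{eq_refined}). Next, (\ref{eq_dom}) gives $\nu\av{h^2}\le1/2$. Also, since $1-\cos(u/2)\le\sin(u/2)$ on $[0,\pi]$,
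\[
0\le\pi\nu\av{h}-\log(1+2\nu)=\int_0^\pi\frac{\nu(1-\cos(u/2))}{1+2\nu\sin(u/2)}\,\dd u\le\frac\pi2 .
\]
Because $\nu/n\to0$, the proposition now yields
\[
\mathcal B=\frac{\tau^2}{\pi\log n}\big(\log\nu+\OO(1)\big),\qquad \mathcal V=\OO(1/\nu).
\]
The further condition says that $1/\nu=\oo(\log\nu/\log n)$, so (\ref{eq_log}) follows.

(3) For $d<1/2$ we have $\sigma_\gamma^2\to\tau^2(1-2d)$. With $\nu\asymp1$, the proposition gives
\[
\MSE=\tau^2(1-2d)\nu\av{h-h^2}+\av{h^2f}+\oo(1).
\]
The two leading terms are those in the statement. Their sum is at least $\av{h^2f}\ge(1+4^d\nu)^{-2}\sigma_\varepsilon^2$, which stays away from zero, so the additive error is also a relative one.
\end{proof}

\begin{remark}
The source of the transition is visible in (\ref{eq_dom}): the limiting profile $(1+w^{2d})^{-1}$ is integrable exactly when $d>1/2$. The matrix arguments below make no distinction between the regimes, or between integer and fractional $d$.
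\end{remark}

\appendix

\section{Proof of Proposition \ref{prop_risk}}\label{app_prop}

\subsection{A preliminary result}

The proposition rests on the following deterministic statement, which is proved in Appendix \ref{app_trace}.

\begin{theorem}\label{thm_trace}
For all $d>0$, $\nu>0$ and $n>m$,
\[
\|H-T_n(h)\|_1\le7m,\qquad\quad\|H^2-T_n(h^2)\|_1\le17m .
\]
\end{theorem}

\subsection{Proof of the proposition}

By (\ref{eq_estimator}), $(I-H)\bm\mu=\nu H\overline S^\top(\overline S\bm\mu)$. By (\ref{eq_innov}), the vector $\overline S\bm\mu$ is centered with covariance $\sigma_\gamma^2I$. Hence
\[
n\mathcal B=\sigma_\gamma^2\nu^2\tr(HAH)=\sigma_\gamma^2\nu\tr(H-H^2).
\]
By Theorem \ref{thm_trace}, the last trace is within $24m$ of $\tr T_n(h-h^2)=n\av{h-h^2}$. This proves the first bound.

The covariance of $\bm\varepsilon$ is $T_n(f)$, so $n\mathcal V=\tr(H^2T_n(f))$. Put $g=h^2$. By Theorem \ref{thm_trace}, $n\mathcal V$ is within $17m\|f\|_\infty\le17m\sum_k|\rho(k)|$ of
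\[
\tr\big(T_n(g)T_n(f)\big)=\sum_{|k|<n}(n-|k|)\,g_k\rho(k).
\]
Since $|g_k|\le1$, this sum is within $\sum_k|k\rho(k)|$ of $n\sum_{k\in\mathbb Z}g_k\rho(k)=n\av{h^2f}$. The two errors add up to at most $17m\kappa$. \qed

\section{Proof of Theorem \ref{thm_trace}}\label{app_trace}

\subsection{Preparation: an eigenvalue comparison}

We use the Courant--Fischer theorem \cite[Section 4.2]{HJ} in the following form. Let $X$ be a symmetric $n\times n$ matrix. If $\zb^\top X\zb\ge c\|\zb\|^2$ on a subspace of dimension at least $k$, then $\lambda_k(X)\ge c$. If $\zb^\top X\zb\le c\|\zb\|^2$ on a subspace of dimension at least $n-k+1$, then $\lambda_k(X)\le c$.

\begin{lemma}\label{lem_eig}
We have $A\preceq T_n(s^d)$. Moreover, for $1\le j\le n-2m$,
\[
\lambda_{j+2m}\big(T_n(s^d)\big)\le s(\sfx_j)^d,\qquad\quad\lambda_j(A)\ge s(\sfx_{j+2m})^d .
\]
\end{lemma}

\begin{proof}
Let $\zb$ be a unit vector, so that $\av{|\widehat z|^2}=1$, and put $Q(\zb)=\av{s^m|\widehat z|^2}$. For $0\le a\le m$, the entries of $\calS_{-a}\zb$ are the Fourier coefficients of $(1-e^{\ii u})^a\,\widehat z(u)$ with indices $1,\dots,n$. Since $|1-e^{\ii u}|^2=s(u)$, Bessel's inequality and then Jensen's inequality give
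\begin{equation}\label{eq_jensen}
\|\calS_{-a}\zb\|^2\le\av{s^a|\widehat z|^2}\le Q(\zb)^{a/m}.
\end{equation}
The middle term is $\zb^\top T_n(s^a)\zb$. As $\zb^\top A\zb\le\|\calS_{-d}\zb\|^2$, the case $a=d$ shows that $A\preceq T_n(s^d)$.

Let $L=T_n(s)$, the tridiagonal matrix with diagonals $-1,2,-1$. It has eigenvectors $\vb_j=(\sin(t\sfx_j))_{t=1}^n$ with decreasing eigenvalues $s(\sfx_j)$. Let $E$ be the subspace, of codimension $2m$, of vectors whose first $m$ and last $m$ entries vanish. For unit $\zb\in E$,
\begin{equation}\label{eq_interior}
\|\overline S\calS_{d-m}\zb\|^2=Q(\zb)=\zb^\top L^m\zb .
\end{equation}
Indeed, $\overline S\calS_{d-m}\zb$ consists of entries $m+1,\dots,n$ of $\calS_{-m}\zb$, and these include all nonzero Fourier coefficients of $(1-e^{\ii u})^m\widehat z$. This gives the first equality. For the second, $L$ acts as multiplication by $s$ on the transform of any vector whose first and last entries vanish, and $\zb,L\zb,\dots,L^{m-1}\zb$ are such vectors.

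The space $E\cap\operatorname{span}(\vb_j,\dots,\vb_n)$ has dimension at least $n-(j+2m)+1$. By (\ref{eq_jensen}) and (\ref{eq_interior}), its unit vectors satisfy $\zb^\top T_n(s^d)\zb\le Q(\zb)^{d/m}\le s(\sfx_j)^d$. This proves the first eigenvalue bound.

The space $E\cap\operatorname{span}(\vb_1,\dots,\vb_{j+2m})$ has dimension at least $j$, and so does its image under the invertible matrix $\calS_{d-m}$. For a unit vector $\zb$ in this space, put $\yb=\calS_{d-m}\zb$. By (\ref{eq_interior}), and by (\ref{eq_jensen}) with $a=m-d$,
\[
\frac{\yb^\top A\yb}{\|\yb\|^2}\ge\frac{Q(\zb)}{Q(\zb)^{1-d/m}}=Q(\zb)^{d/m}\ge s(\sfx_{j+2m})^d .
\]
This proves the second eigenvalue bound.
\end{proof}

\subsection{Proof of the theorem}

Put
\[
K=T_n(h),\qquad G=T_n(1/h)^{-1}=\big(I+\nu T_n(s^d)\big)^{-1}.
\]

We first show that $H$ and $K$ both dominate $G$. Inversion reverses the order of positive definite matrices, so $A\preceq T_n(s^d)$ gives $H\succeq G$. For $K$, consider the operator $W=(h_{j-k})_{j,k\in\mathbb Z}$ on $\ell^2(\mathbb Z)$, which the Fourier transform turns into multiplication by $h$. Separating the coordinates $1,\dots,n$ from the rest, write
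\[
W=\begin{pmatrix}K&C\\ C^*&D\end{pmatrix},\qquad\text{where }\ (\min h)\,I\preceq D\preceq I .
\]
The upper left blocks of $W^{-1}$ and $W^2$ are $T_n(1/h)$ and $T_n(h^2)$. Block inversion and block multiplication therefore give $G=K-CD^{-1}C^*$ and $T_n(h^2)=K^2+CC^*$. Since $D^{-1}\succeq I$,
\begin{equation}\label{eq_schur}
0\preceq T_n(h^2)-K^2\preceq K-G .
\end{equation}

Next we compare the three traces with $\Sigma=\sum_{j=1}^nh(\sfx_j)$. The eigenvalues of $H$ and $G$ are obtained from those of $A$ and $T_n(s^d)$ by the decreasing map $\lambda\mapsto(1+\nu\lambda)^{-1}$. Lemma \ref{lem_eig} compares them with the terms of $\Sigma$, leaving at most $2m$ unmatched terms on each side, all in $[0,1]$. Together with (\ref{eq_riemann}), this gives
\[
\tr H\le\Sigma+2m,\qquad \tr G\ge\Sigma-2m,\qquad \tr K=n\av{h}\le\Sigma+1 .
\]

As $H-G$ and $K-G$ are positive semidefinite,
\[
\|H-G\|_1=\tr(H-G)\le4m,\qquad\|K-G\|_1=\tr(K-G)\le3m,
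\]
and hence $\|H-K\|_1\le7m$. Finally, $H^2-K^2=H(H-K)+(H-K)K$ with $\|H\|,\|K\|\le1$. So, by (\ref{eq_schur}),
\[
\|H^2-T_n(h^2)\|_1\le2\|H-K\|_1+\tr(K-G)\le17m .
\]
This completes the proof. \qed

\end{document}
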